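# An inverse square root law for cooperative algal bloom tracking with noisy concentration sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algal blooms drift, and a robot sent to monitor one may measure only a noisy concentration at its own position. We determine how slowly the concentration must decay with the distance $\rho$ for long-term tracking to be possible. The bloom follows an unknown path of bounded speed and does not react to the robots. The readings carry additive white noise. If the concentration decays like $\rho^{-\alpha}$ with $0<\alpha<1/2$, one robot can keep its error bounded in probability at any noise level. If $\alpha>1/2$, a single random path makes every finite team lose the bloom for good, almost surely. For decay $\rho^{-1/2}(\log\log\rho)^{-\beta}$, the robots can keep finding the bloom again if $\beta<1/4$, and cannot if $\beta>1/4$. For square-integrable profiles without intermediate plateaus and for small noise, we find the exponent of the optimal time to loss up to a constant factor. The positive results allow irregular, deforming blooms within a known envelope, and need robots a sufficiently large fixed multiple faster than the bloom. The negative results hold for exact circles and any finite robot speed.

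## I. INTRODUCTION

Harmful algal blooms move with the sea and have to be followed over long periods. Satellite images are infrequent, so surface robots must keep up with a bloom on their own.

In [1], Fonseca, Wei, Johansson and Johansen deploy a team from one satellite image. The team circumnavigates a bloom that is close to a circle and moves at bounded speed. Each robot measures its exact distance to the boundary. As future work, the authors propose sensors that read only the local concentration.

One might expect this change to affect only the accuracy. However, concentration fades with distance and noise does not. An unlucky run of readings lets the bloom move away, which makes the next readings less informative. The question is whether the robots can recover from this indefinitely.

In [2] a slowly drifting point is circumnavigated, but distances are measured. In [3] unsteady level curves are followed using point values of a field, and in [4] noisy readings are handled by change-point detection. These papers study particular algorithms. In [5] a formation adapts its geometry to estimate gradients under noise, and in [6] convergence of extremum seeking under noise is proved. Neither identifies the moving fields that no algorithm can follow. In [7] optimal regret rates are found for drifting objectives. However, the domain is bounded, so the optimum cannot escape. In [8] strategies for catching a moving odour source are studied, and in [9] a limit on gradient estimation from one circular scan is proved. Our question concerns all protocols over an infinite horizon, and we are not aware of an earlier threshold for it.

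The main contribution of this paper is to show that one function, the signal-to-noise ratio $\Lambda(\rho)$ defined in (3), governs the problem. Bounded tracking begins where $\Lambda$ is of constant order. Permanent loss begins where $\Lambda$ falls below $(\log\log\rho)^{-1/2+o(1)}$. Under the conditions of Theorem 3, the optimal time to loss is exponential in $\int\Lambda(\rho)\,d\rho/\rho$. Exponential lock times are classical for phase-locked loops [10], but here the bound covers every protocol.

Several tools are borrowed. Our first protocol adapts backtracking in noisy search [11] and zooming in quantised control [12]. The second uses the fact that a Lipschitz path is nearly affine at most scales [13], [14]. The negative results use changes of measure, as in [15], complex multiplicative cascades [16] and Kac's moment method [17].

### A. Notations

The Euclidean norm is $\|\cdot\|$, and $\mathbb R^2$ is identified with $\mathbb C$ when convenient. The letter $C$ denotes a positive constant that may change between occurrences. The constants $A_K$ and $a_K$ depend only on the parameter $K$ in (1).

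### B. Problem Definition

A satellite gives the initial centre of the bloom. After that, the robots have only their own readings. We ask whether they can stay near the bloom, whether they can at least keep returning to it, and how long they can hold it otherwise.

### C. Outline

Section II formulates the problem. Section III gives the protocols, the theorems and their proofs. Section IV applies them to specific sensors, and Section V concludes.

## II. PROBLEM STATEMENT

Fix a non-increasing *profile* $f:[0,\infty)\to\mathbb R$ and numbers $K\ge1$ and $\varepsilon>0$. An *admissible bloom* consists of an $\varepsilon$-Lipschitz path $c(t)\in\mathbb R^2$ with $c(0)=0$ and a Borel field $\varphi$ satisfying
$$f(K\|x-c(t)\|)\le\varphi(x,t)\le f(\|x-c(t)\|).\tag{1}$$
Thus the level curves lie between concentric circles whose radii have ratio $K$. Within this envelope they may deform arbitrarily. The bloom is *circular* if the second inequality is an equality. The robots know $f$, $K$ and $\varepsilon$, but not $c$ or $\varphi$.

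There are $n$ robots, with kinematics and readings
$$\dot p_i=u_i,\quad\|u_i\|\le v,\qquad dY_i=\varphi(p_i,t)\,dt+\sigma\,dW_i.\tag{2}$$
Here $\sigma>0$ is known and the $W_i$ are independent Brownian motions. A *protocol* chooses the initial positions, and then chooses the controls causally from all the readings and a random seed. Solutions of (2) are understood in the weak sense.

Let $D^-(t)$ and $D^+(t)$ be the smallest and largest of the distances $\|p_i(t)-c(t)\|$.

**Definition 1.** A protocol achieves

1. *bounded tracking* if $P(D^+(t)>R)\to0$ as $R\to\infty$, uniformly over times and admissible blooms;
2. *recovery* if there is $R$ such that, for every admissible bloom, $\liminf_{t\to\infty}D^+(t)\le R$ almost surely.

The *holding time* is
$$H(R)=\sup_{\text{protocols}}\ \inf_{\text{blooms}}\ E\,\inf\{t:D^-(t)>R\}.$$

**Problem 1.** Determine when bounded tracking and recovery are possible, and estimate $H(R)$.

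The answer is expressed through
$$\Delta(\rho)=f(\rho)-f(2\rho),\qquad\Lambda(\rho)=\frac{n\rho\,\Delta(\rho)^2}{\varepsilon\sigma^2},\qquad J(a,b)=\int_a^b\Lambda(\rho)\frac{d\rho}{\rho}.\tag{3}$$
The number $\Lambda(\rho)$ is the signal-to-noise ratio for telling distance $\rho$ from distance $2\rho$ in the time the bloom needs to move by $\rho$. We write $J=J(0,\infty)$.

## III. MAIN RESULTS

The theorems are stated in the original units. In the protocols and proofs we rescale time so that $\varepsilon=1$. This replaces $v$ by $v/\varepsilon$ and $\sigma^2$ by $\varepsilon\sigma^2$, and preserves $\Lambda$. We then put $\mu=n/\sigma^2$.

Fix a smallest scale $\rho_0>0$. In both protocols the robots are equally spaced on a circle of radius at most $\rho_0/(4K)$ about a point $z(t)$, and go round it at unit speed. Only $z$ is steered.

**Probes.** A *probe* of scale $\rho\ge\rho_0$ and duration $m$ averages all readings over that duration. It *passes* if the average is at least $(f(\rho)+f(4\rho))/2$.

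A probe is *near* if $\|z-c\|\le\rho/(2K)$ throughout, and *far* if $\|z-c\|\ge5\rho$ throughout. By (1), its mean is at least $f(\rho)$ if it is near, and at most $f(4\rho)$ if it is far.

A probe is *wrong* if it is near and fails, or is far and passes. Its noise is Gaussian with variance $1/(\mu m)$. Hence, given the past,
$$P(\text{wrong})\le\tfrac12e^{-\mu m(f(\rho)-f(4\rho))^2/8}\le\tfrac12e^{-m\Lambda(\rho)/(8\rho)}.\tag{4}$$

Choose a set $\mathcal G$ of $N=N(K)$ points in the disc of radius $200$, such that every point of the disc is within $1/(4K)$ of $\mathcal G$. A *scan* of scale $\rho$ about an estimate $\hat c$ makes one probe along $z=\hat c+\rho g$ for each $g\in\mathcal G$.

**Protocol 1 (tracking).** Start with $z=\hat c=0$ and $\rho=\rho_0$. Each round is a scan of scale $\rho$ about the fixed point $\hat c$. Each probe, and the straight move preceding it, lasts $\rho/(8KN)$. A round therefore lasts $\rho/(4K)$.

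- If some probe passes, select the first such probe. Move $\hat c$ to its location and replace $\rho$ by $\max(\rho/2,\rho_0)$.
- Otherwise keep $\hat c$ and double $\rho$.

**Protocol 2 (recovery).** Let $L$ be the least power of two with $L\ge16K$, and let $\chi=1/(3200K)$. In attempt $k=1,2,\dots$, put $T=4^k\rho_0$ and draw $t^*$ uniformly from $[3T,4T]$. Set
$$\tau_j=2^{-j}T,\qquad I_j=[t^*-\tau_j,t^*].$$
The attempt has stages $j=0,\dots,2k$. Stage $j$ uses an affine prediction $\hat c_j(t)$, with $\hat c_0=0$. It takes two *fixes*, starting at $t^*-\tau_j$ and $t^*-3\tau_j/4$.

A fix scans about $\hat c_j$ at every scale $\rho=2^{-i}L\tau_j\ge\rho_0$, for $i=0,1,\dots$. Its probes last $\chi\tau_j/(4N(i+1)^2)$ and its moves last $\chi\tau_j2^{-i}/(4N)$. The whole fix thus lasts at most $\chi\tau_j$. It returns the offset $\rho g$ of a passing probe of smallest scale.

To obtain $\hat c_{j+1}$, add to $\hat c_j$ the affine function that equals the two offsets at the two starting times. Abandon the attempt if a fix has no passing probe, or if the speed of $\hat c_{j+1}$ exceeds $1+200L$.

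**Remark 1.** Both protocols are feasible once $v$ exceeds a constant depending on $K$. In Protocol 1, each move has length at most $1000\rho$. In Protocol 2, a move within a fix has length $O(\rho)$ relative to a prediction of bounded speed. Moves between fixes have length $O(\tau_j)$, with at least $\tau_j/8$ time available. Moves between attempts have length $O(T)$, with at least $T$ available.

There are constants $A_K,a_K>0$ for which the following hold.

**Theorem 1 (Bounded tracking).**

(i) *Let $v\ge A_K\varepsilon$, and let $\Lambda(\rho)\ge A_K$ for all $\rho\ge\rho_0$. Then Protocol 1 achieves bounded tracking. For every admissible bloom, $t\ge0$ and $R\ge\rho_0$,*
$$P(D^+(t)>1000R)\le Ce^{-a_KJ(\rho_0,R)},$$
*where $C$ is an absolute constant.*

(ii) *If $\limsup_{\rho\to\infty}\Lambda(\rho)<1/600$, no protocol achieves bounded tracking, whatever $v$ is. For every protocol and every $R$, the supremum of $P(D^-(t)>R)$ over times and circular blooms is $1$.*

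**Theorem 2 (Recovery or permanent loss).**

(i) *Let $v\ge A_K\varepsilon$. If $\Lambda(\rho)\ge(\log\log\rho)^{-\gamma}$ for some $\gamma<1/2$ and all large $\rho$, then Protocol 2 with $\rho_0$ large achieves recovery.*

(ii) *There is a random $\varepsilon$-Lipschitz path, independent of the noise and the seed, whose law depends only on $\varepsilon$ and which has the following property. If $\Lambda(\rho)\le(\log\log\rho)^{-\gamma}$ for some $\gamma>1/2$ and all large $\rho$, then the circular bloom following this path satisfies*
$$D^-(t)\to\infty\quad\text{almost surely}$$
*for every protocol and every finite $v$.*

**Theorem 3 (Holding time).** *Let $0<J<\infty$. For all $v$ and $R>0$,*
$$H(R)\le\frac{4R\sqrt{2n}}{\varepsilon}\,e^{24J}.$$
*Suppose also that $\{\rho:\Delta(\rho)>0\}$ is an interval and that $v\ge A_K\varepsilon$. Then there are $\rho_0,R_0>0$, depending only on $f$, such that for all $R\ge R_0$ and all sufficiently large $n/(\varepsilon\sigma^2)$,*
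$$H(R)\ge\frac{\rho_0}{4K\varepsilon}\,e^{a_KJ}.$$

*Proof.* We prove the three theorems together, in six parts. Parts 1 and 2 analyse the protocols. Part 3 compares the readings with pure noise, and Part 4 applies this comparison to piecewise straight paths. Part 5 constructs a path that is unpredictable at many scales. Part 6 shows that it escapes.

**1) Theorem 1(i) and the lower bound in Theorem 3.**

Let $\theta=1/(512KN)$ and $a_K=\theta/2$. At the start of a round of Protocol 1, put
$$x=\|\hat c-c\|,\qquad y=\max\Big(\rho,\frac{x-\rho}{60}\Big),\qquad V=\frac{y^4}{\rho\rho_0^3}\,e^{\theta J(\rho_0,y)}.$$
Primes denote the values at the next round. During the round, $c$ moves at most $\rho/(4K)$ and $z$ stays within $800\rho$ of $\hat c$. Hence $D^+\le1000y$ throughout the round.

There are four cases.

(a) *The selected probe is not far.* Then $x'\le6\rho$, so $y'=\rho'$. Either $y'=\rho_0$ or $V'\le V/8$.

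(b) *No probe passes and $x>200\rho$.* Then $y>3\rho$, $y'\le y$ and $\rho'=2\rho$. Thus $V'\le V/2$.

(c) *No probe passes and $x\le200\rho$.* The probe closest to the initial position of $c$ was near and failed. Here $y'\le\max(2\rho,y)$.

(d) *The selected probe is far.* Then $x'\le x+201\rho$, so $y'\le y+4\rho$.

Given the past, cases (c) and (d) comprise at most $N+1$ outcomes, each of which determines $y'$. For an outcome of type (d) with $y'>y$, put $\Gamma=f(\rho)-f(4y')$. For the others, put $\Gamma=f(\rho)-f(4\rho)$. We claim that
$$P(\text{outcome})\le e^{-8\theta\mu\rho\Gamma^2},\qquad J(\rho_0,y')-J(\rho_0,y)\le4\mu\rho\Gamma^2.\tag{5}$$

For the second choice of $\Gamma$, the probability bound is (4). For the first, $x'\ge60y'$, so every robot was at least $4y'$ from $c$ during the selected probe. The threshold then exceeded the mean by at least $\Gamma/2$, and the same Gaussian bound applies.

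The bound on $J$ is trivial unless $y'>y$. In that case $y'-y\le4\rho$, and $\Delta\le\Gamma$ on $[y,y']$ by monotonicity. This proves (5).

In these outcomes $y^4/\rho$ grows by a factor of at most $1250$. Also $\mu\rho\Gamma^2\ge\Lambda(\rho)$. If $A_K$ is large and $\Lambda(\rho)\ge A_K$, it follows that
$$E[V'\mathbf 1_{\{y'>\rho_0\}}\mid\text{past}]\le\Big(\tfrac12+1250(N+1)e^{-4\theta\Lambda(\rho)}\Big)V\le\tfrac34V.\tag{6}$$

Divide time into cycles, starting a new one at each round with $y=\rho_0$. A cycle starts with $V=1$. Let $V_j$ be the value after $j$ of its rounds, set to zero once the cycle has ended. By (6) and the maximal inequality for supermartingales,
$$P(y\text{ exceeds }R\text{ in the cycle}\mid\text{past})\le e^{-\theta J(\rho_0,R)}.\tag{7}$$
This uses $\Lambda\ge A_K$ only at the scales $2^i\rho_0\le R$.

Under the hypothesis of Theorem 1(i), $EV_j\le(3/4)^j$. In units of $\rho_0/(4K)$, the cycle lasts at most $\sum_jV_j^{1/3}$. By Minkowski's inequality, its duration has a bounded third moment, conditionally on the past. Cycles start at integer multiples of this unit. Summing over the possible starts of the cycle containing $t$ gives
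$$P(D^+(t)>1000R)\le\sum_{l\ge0}\min\big(C(l+1)^{-3},e^{-\theta J(\rho_0,R)}\big)\le Ce^{-2\theta J(\rho_0,R)/3}.$$
This proves Theorem 1(i).

For Theorem 3, choose $[\rho_0,\rho_1]\subset\{\Delta>0\}$ carrying at least half of $\int\Delta^2$. Put $R_0=1000\rho_1$. For large $\mu$, we have $\Lambda\ge A_K$ at the finitely many scales $2^i\rho_0\le\rho_1$.

By (7), the expected number of cycles up to and including the first with $y>\rho_1$ is at least $e^{\theta J/2}$. Each contributes a first round of length $\rho_0/(4K)$ before $D^+$ can exceed $R_0$. This proves the lower bound.

**2) Theorem 2(i).**

We may assume $\gamma>0$, and that the hypothesis holds for all $\rho\ge\rho_0>e^e$. Fix attempt $k$. Let $b_j\tau_j$ be the maximal distance on $I_j$ between $c$ and its chord, that is, its affine interpolant at the endpoints of $I_j$. Then $b_j\le1$.

We first prove the following instance of [13], [14], with the expectation taken over $t^*$:
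$$E\sum_jb_j^2\le C.\tag{8}$$
Extend $c|_{[2T,4T]}$ by constants, and put
$$\alpha_j=\tau_j^{-1}\|c(\cdot+\tau_j)-2c+c(\cdot-\tau_j)\|_{L^2(\mathbb R)}.$$
The sum $\sum_j\sin^4(\omega\tau_j/2)/(\omega\tau_j)^2$ is bounded uniformly in $\omega$. Plancherel's theorem therefore gives $\sum_j\alpha_j^2\le C\|\dot c\|_{L^2}^2\le CT$.

Now refine the chord by repeated bisection. Step $l\ge0$ changes the interpolant by at most the largest of $2^l$ second differences of step $\tau_{j+l+1}$. Bounding this maximum by the root of the sum of squares gives
$$\|b_j\|_{L^2(dt^*)}\le\sum_{l\ge0}2^{-l/2}\alpha_{j+l+1}.$$
Young's inequality yields (8).

Put $q_{-1}=1$, and let $q_j$ be the least integer power of two with
$$q_j\ge\max(q_{j-1}/2,\ \rho_0/\tau_j,\ 16Kb_j).$$
Then $q_j\le L$, so stage $j$ scans the scale $\rho_j^*=q_j\tau_j$. Moreover,
$$q_j^2\le q_{j-1}^2/4+(\rho_0/\tau_j)^2+(32Kb_j)^2.$$
By (8), $E\sum_jq_j^2\le C$.

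Call the attempt *successful* if, for every $j$, no probe of scale at most $\rho_j^*$ in stage $j$ is wrong. We show by induction that a successful attempt is not abandoned and satisfies
$$\|c-\hat c_j\|\le100q_{j-1}\tau_j\le200\rho_j^*\quad\text{on }I_j.\tag{9}$$
For $j=0$, this follows from $\|c\|\le4T$.

Assume (9), and let $\ell$ be the chord minus $\hat c_j$. The speed of $\ell$ is at most $400\rho_j^*/\tau_j$. During a fix, $c-\hat c_j$ therefore varies by at most
$$400\chi\rho_j^*+2b_j\tau_j\le\rho_j^*/(4K).$$
Hence some probe of scale $\rho_j^*$ is near, and it passes. The returned probe has scale at most $\rho_j^*$, so it is not far. Its offset is within $7\rho_j^*$ of the value of $\ell$ at the start of the fix.

Affine extrapolation from the two starting times to all of $I_j$ multiplies this error by at most $7$. Thus, on $I_j$,
$$\|c-\hat c_{j+1}\|\le50\rho_j^*=100q_j\tau_{j+1}.$$
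This also bounds the speed of $\hat c_{j+1}$ by $1+200L$, and completes the induction. The near probe in the last stage shows that a successful attempt contains a time at which $D^+\le L\rho_0$.

It remains to bound the probability of success. All scales used satisfy $\Lambda\ge\lambda:=(\log\log LT)^{-\gamma}$. Fix $\nu\in(2\gamma,1)$. For a probe of scale $q\tau_j$, with $q=2^{-i}L$, the last exponent in (4) satisfies
$$u:=\frac{m\Lambda(\rho)}{8\rho}\ge\frac{\lambda2^i}{C(i+1)^2}\ge\frac{\lambda q^{-\nu}}{C}.$$
Given the past, this probe is not wrong with probability at least
$$1-\tfrac12e^{-u}\ge\exp(-e^{-u})\ge\exp(-C\lambda^{-2/\nu}q^2),$$
where we used $e^{-u}\le Cu^{-2/\nu}$.

Each stage has $2N$ probes at each dyadic scale. Multiplying these bounds for fixed $t^*$, and then applying Jensen's inequality, gives
$$P(\text{success}\mid\text{earlier attempts})\ge E\exp\Big(-C\lambda^{-2/\nu}\sum_jq_j^2\Big)\ge\exp\big(-C(\log k)^{2\gamma/\nu}\big)$$
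for large $k$. The last expression eventually exceeds $1/k$. By the conditional Borel–Cantelli lemma, infinitely many attempts succeed almost surely.

**3) Comparison with pure noise.**

From now on the bloom is circular. We have
$$f(\rho)-f(\infty)=\sum_{j\ge0}\Delta(2^j\rho).$$
Bound this sum pointwise or in $L^2$, using $(1-2^{-1/2})^{-2}<12$. Each remaining hypothesis then shows that $f(\infty)$ is finite. Subtracting this known constant, we may assume $f(\infty)=0$, and we obtain
$$\mu f(\rho)^2\le\frac{12}{\rho}\sup_{u\ge\rho}\Lambda(u),\qquad\mu\int_0^\infty f^2\le12J.\tag{10}$$

Our random paths are built from independent variables. Let $\mathcal F_t$ be generated by the seed, the readings up to $t$, and the path variables revealed by time $t$. These variables will always determine $c$ on $[0,t]$.

Let $Q$ be the law with the same random path but with readings $dY_i=\sigma\,dW_i$. Under $Q$, the robots' trajectories are independent of the path variables. Define
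$$X(s,t)=\sigma^{-2}\sum_i\int_s^tf(\|p_i-c\|)^2\,du.$$
By Girsanov's theorem, given $\mathcal F_s$, the density of $P$ with respect to $Q$ on $\mathcal F_t$ is $e^{Z-X/2}$. Here $Z$ is a continuous $Q$-martingale with quadratic variation $X$.

The next two inequalities are conditional on $\mathcal F_s$. First, for $B\in\mathcal F_t$,
$$Q(B)\ge\tfrac12\quad\Longrightarrow\quad P(B)\ge\tfrac14e^{-E_QX(s,t)}.\tag{11}$$
Indeed, the relative entropy of $Q$ with respect to $P$ is $\frac12E_QX$. By data processing, it is at least $Q(B)\log(1/P(B))-\log2$.

Second, for a bounded stopping time $S\ge s$ and $B\in\mathcal F_S$,
$$P(B)\le Q(B)^{1/2}\big(E_Qe^{6X(s,S)}\big)^{1/4}.\tag{12}$$
To see this, write the squared density as $e^{2Z-4X}e^{3X}$. Then apply the Cauchy–Schwarz inequality twice, using $E_Qe^{4Z-8X}=1$.

**4) The upper bound in Theorem 3, and Theorem 1(ii).**

Let $F(r)$ be the mean of $f(\|x\|)^2$ over the disc of radius $r$ centred at the origin. The function $F$ is non-increasing, and $F(r)$ dominates the mean over any other disc of radius $r$. By Fubini's theorem,
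$$\int_0^tF(r)\,dr=\int_0^t\frac2{r^2}\int_0^rf(u)^2u\,du\,dr\le2\int_0^tf^2.\tag{13}$$

A *run* is a time interval on which $c$ has a constant velocity, drawn afresh and uniformly from the unit disc. This velocity is revealed just after the run starts.

For Theorem 3, use successive runs of length $t_0=R\sqrt{2n}$. Given the past, a run ends with $D^-\le R$ with $Q$-probability at most $nR^2/t_0^2=1/2$. By (10) and (13), over that run,
$$E_QX\le\mu\int_0^{t_0}F\le24J.$$
By (11), each run ends with $D^->R$ with conditional $P$-probability at least $e^{-24J}/4$. The mean time until this happens is at most $4t_0e^{24J}$. Some deterministic realisation of the path satisfies the same bound, which proves Theorem 3.

For Theorem 1(ii), start a new run at each *checkpoint*, meaning a non-negative integer whose base-4 digits are all $0$ or $1$. For $T=4^k$, there are $\sqrt T$ checkpoints in $[0,T)$.

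Modulo $4^j$, all checkpoints lie in $[0,4^j/3]$. Hence, if $s$ is a checkpoint and $t>s$, some run occupies at least $(t-s)/12$ of $[s,t]$. Given the other velocities, $c(t)$ is uniform on a disc of radius at least $(t-s)/12$. For a checkpoint $s<T$, (10) and (13) now give
$$E_Q[X(s,T)\mid\mathcal F_s]\le24\mu\int_0^Tf^2\le C+0.48\log T.$$

Choose an integer $l$ with $\sum_{u\ge l}144nR^2/u^2\le1/2$. Let $B_s$ be the event that $D^->R$ at every checkpoint in $[s+l,T)$. Then $Q(B_s\mid\mathcal F_s)\ge1/2$, so (11) gives
$$P(B_s\mid\mathcal F_s)\ge T^{-0.48}/C.$$

The event $\{D^-(s)\le R\}\cap B_s$ forces $s$ to be within less than $l$ of the last checkpoint before $T$ at which $D^-\le R$. At most $l$ of these events can therefore occur together. Summing over checkpoints gives
$$\sum_{s<T}P(D^-(s)\le R)\le CT^{0.48}.$$
Some term is at most $CT^{-0.02}$, and some deterministic path satisfies the same bound. Letting $T\to\infty$ proves Theorem 1(ii).

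**5) A path that is unpredictable at many scales.**

Fix an integer $M\ge1$ and put $\eta=1/(100\sqrt{M+1})$. Consider the dyadic intervals $I\subset\mathbb R$ of lengths $1,\frac12,\dots,2^{-M}$. Give each an independent variable $\zeta_I$, uniform on the rectangle
$$\{\zeta\in\mathbb C:\ |\operatorname{Re}\zeta|\le\eta^2,\ |\operatorname{Im}\zeta|\le\eta\}.$$
Let $r_I$ equal $1$ on the first half of $I$ and $-1$ on the second half. Set
$$U(t)=\prod_{I\ni t}(1+r_I(t)\zeta_I).$$
Each factor has modulus in $[1-\eta^2,1+2\eta^2]$. Hence every partial product has modulus in $[1/2,2]$.

Construct $\tilde U$ independently in the same way, from the dyadic intervals shifted by $1/3$. Then
$$\xi(t)=\frac14\int_0^t(U+\tilde U),\qquad0\le t\le1,$$
is $1$-Lipschitz. At time $s$, we reveal the variables whose intervals begin strictly before $s$.

*Claim.* Let $0\le s<t\le1$ and $h=t-s\ge2^{-M}$. There is a variable $\zeta_I$, not revealed at time $s$, such that $\xi(t)=a+b\zeta_I$. Here $a$ and $b$ depend only on the other variables, and $|b|\ge h/128$.

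To prove this, choose $j\le M$ with $h/2<2^{-j}\le h$. The two grids of mesh $2^{-j}$ are $2^{-j}/3$ apart. In one of them, $t$ lies in an interval $I$ of length $2^{-j}$, at least $|I|/6$ from both endpoints. This interval begins after $s$.

Let $w_I$ be the product of the coarser factors, which is constant on $I$. Let $\Pi$ be the product of the finer factors, which has mean $1$ on each half of $I$. The coefficient of $\zeta_I$ is then
$$b=\frac{w_I}4\int_{I'}\Pi,$$
where $I'$ is the interval between $t$ and the nearer endpoint of $I$.

Expand $\Pi-1$ as a telescoping sum over the levels $i>j$. The term of level $i$ has modulus at most $4\eta$, and has integral zero over each grid interval of length $2^{-i}$. Therefore $|\int_{I'}(\Pi-1)|\le4\eta|I|$. It follows that $|\int_{I'}\Pi|\ge|I|/8$, which proves the claim.

Given the other variables, $\xi(t)$ is thus uniform on a rectangle with sides $2\eta|b|$ and $2\eta^2|b|$. For any point $p$, any $d>0$ and $0<\nu<1$, this gives
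$$P(|\xi(t)-p|\le d)\le\frac{Cd^2}{\eta^3h^2},\qquad E|\xi(t)-p|^{-1-\nu}\le\frac{C_\nu}{\eta^{1+2\nu}h^{1+\nu}}.\tag{14}$$
The second bound holds because the integral of $|x|^{-1-\nu}$ over any infinite strip of width $w$ is at most $C_\nu w^{1-\nu}$.

We now define the *basic path*. It is constant on $[0,4]$. For $k\ge2$ and $T=2^k$, on *epoch* $k$, which is the interval $[T,2T]$, it is
$$c(t)=c(T)+T\,\xi_k\big((t-T)/T\big).$$
The $\xi_k$ are independent, with $M=\lceil20\log_2k\rceil$. Within epoch $k$, (14) holds for $c$ whenever $h\ge T/k^{20}$, and $\eta^{-2}\le C\log k$. Under $Q$ it also holds, conditionally on $\mathcal F_s$, with $p=p_i(t)$.

**6) Theorem 2(ii).**

Fix $0<\nu<\min(\gamma-\frac12,\frac15)$. Constants may now depend on $f,n,\sigma,v,\gamma,\nu$. They do not depend on $k$, the protocol or the initial positions.

For the basic path, put $T=2^k$ and $\delta_k=T/k^{15}$, and define
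$$G_k=\{D^-(T)\ge T/k^5\},\qquad B_k=\Big\{\min_{[T,2T]}D^-\le\delta_k\Big\}\cup G_{k+1}^c.$$
We claim that, for all large $k$,
$$P(B_k\mid\mathcal F_T)\le k^{-2}\quad\text{on }G_k.\tag{15}$$
Condition on $\mathcal F_T$ and assume $G_k$. Let $S$ be the first time in the epoch at which $D^-\le\delta_k$, or $2T$ if there is none. Then $B_k\in\mathcal F_S$. We bound the two factors in (12).

*The first factor.* Distances from the robots to $c$ are $w$-Lipschitz, where $w=v+1$. If $D^-$ reaches $\delta_k$, then $D^-\le(1+w)\delta_k$ at some time $T+j\delta_k$ in the epoch, with $j$ an integer. For large $k$, the event $G_k$ forces $j\ge k^{10}/(2w)$.

By (14), each such $j$ contributes at most $C\eta^{-3}j^{-2}$ to the $Q$-probability. Also by (14), $Q(G_{k+1}^c)\le C\eta^{-3}k^{-10}$, whether or not $G_k$ holds. Hence
$$Q(B_k)\le C\eta^{-3}k^{-10}.\tag{16}$$

*The second factor.* Put
$$x_i(t)=\|p_i(t)-c(t)\|+\delta_k,\qquad A_i=\int_T^{2T}\frac{\mathbf 1_{\{x_i\le T\}}}{x_i}\,dt.$$
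Before $S$, all distances exceed $\delta_k$. Moreover $\log\log\delta_k\sim\log k$. By (10),
$$6X(T,S)\le\frac{\lambda}{n}\sum_i(A_i+1),\qquad\text{where }\lambda=C(\log k)^{-\gamma}.\tag{17}$$

For every $t$ in the epoch,
$$E_Q\Big[\int_t^{2T}x_i(u)^{-1-\nu}du\,\Big|\,\mathcal F_t\Big]\le\kappa\,x_i(t)^{-\nu},\qquad\text{where }\kappa=C\eta^{-1-2\nu}.\tag{18}$$
Indeed, $x_i(u)\ge x_i(t)/2$ while $u-t\le x_i(t)/(2w)$. For later $u$, we have $u-t\ge\delta_k/(2w)\ge T/k^{20}$, and we integrate the second bound in (14).

Write $A_i^l/l!$ as an integral over ordered times $t_1<\dots<t_l$. Bound its last factor by $T^\nu x_i(t_l)^{-1-\nu}$, and the other factors by $1/x_i$. Applying (18) to the last time replaces that integral by $\kappa\,x_i(t_{l-1})^{-\nu}$. This combines with the preceding factor to give the power $-1-\nu$ again. After $l$ steps,
$$E_QA_i^l/l!\le\kappa^l\,(T/x_i(T))^\nu\le\kappa^lk.$$

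Now $\lambda\kappa\le C(\log k)^{1/2+\nu-\gamma}\to0$. Summing the exponential series gives $E_Qe^{\lambda A_i}\le2k$ for large $k$. By (17) and convexity, $E_Qe^{6X(T,S)}\le Ck$. Together with (12) and (16), this yields
$$P(B_k)\le C\eta^{-3/2}k^{-5}k^{1/4},$$
which proves (15).

*Escape with probability one.* Fix a sufficiently large $k_0\ge4$. Say that the path *escapes from epoch* $k$ if $G_k$ holds and no $B_j$ with $j\ge k$ occurs. In that case $D^->\delta_j$ throughout each epoch $j\ge k$. By (15), for $k\ge k_0$, this has conditional probability at least $1-2/k$ on $G_k$.

We also have $Q(G_{k_0})\ge1/2$ and $X(0,2^{k_0})\le\mu f(0)^22^{k_0}$. By (11), the path escapes from epoch $k_0$ with probability at least some $q>0$, uniformly over protocols and initial states.

The path of the theorem concatenates independent copies of the basic path, running copy $l$ for time $2^{k_l}$, where $k_l=2^l$. Let $E_l$ be the event that copy $l$ ends with $D^-\ge2^{k_l}/k_l^5$. For large $l$, its conditional probability given the earlier copies is at least $q$. Hence $E_l$ occurs infinitely often, almost surely.

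Suppose $E_l$ occurs and $l$ is large, and put $k=k_l/2$. By the speed limit, $D^-\ge2^k$ during the first $2^k$ time units of the next copy. Thus $G_k$ holds for that copy. With conditional probability at least $1-4\cdot2^{-l}$, the event $E_{l+1}$ then occurs and $D^-\ge\min_{j\ge k}\delta_j$ throughout copy $l+1$.

These failure probabilities are summable. Almost surely, therefore, this conclusion holds for all sufficiently large $l$. Since $\delta_j\to\infty$, we obtain $D^-(t)\to\infty$. $\blacksquare$

**Remark 2.** The exponent in Theorem 2 comes from the geometry of bounded speed. A planar path can turn by an angle $\eta$ on about $\eta^{-2}$ scales, as Part 5 shows. By (8), it cannot do so on many more scales on average. A weak signal becomes useful at the scales where the path is nearly straight.

**Remark 3.** By Fubini's theorem, Theorem 2(ii) also gives, for each protocol, a deterministic $\varepsilon$-Lipschitz path that is lost with probability one.

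## IV. EXAMPLES

The table applies Theorems 1 and 2 to several profiles. Positive conclusions assume $v\ge A_K\varepsilon$.

| Profile for large $\rho$ | Conclusion |
|---|---|
| $r-\rho$: the sensor of [1] up to sign, with noise | Bounded tracking for all $n,\sigma$ |
| $a\rho^{-\alpha}$, $0<\alpha<1/2$ | Bounded tracking for all $n,\sigma$ |
| $a\rho^{-1/2}$ | Recovery always; bounded tracking if $na^2/(\varepsilon\sigma^2)$ is large, and not if it is small |
| $a\rho^{-1/2}(\log\log\rho)^{-\beta}$, $0<\beta<1/4$ | Recovery, but no bounded tracking |
| $a\rho^{-1/2}(\log\log\rho)^{-\beta}$, $\beta>1/4$ | Permanent loss |
| $a\rho^{-\alpha}$, $\alpha>1/2$ | Permanent loss |

A non-negative profile with finite total biomass satisfies $f(\rho)=O(\rho^{-2})$, so it falls under permanent loss. So does a noisy distance sensor that saturates beyond a finite range. In both cases, indefinite tracking cannot be guaranteed without outside information, such as further satellite images.

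Theorem 3 shows how long the robots can manage without that information. Consider a uniform patch of radius $r$ and concentration $a$. Then
$$J=\frac{na^2r}{2\varepsilon\sigma^2}.$$
Fix $R\ge R_0$ and the other parameters. As $T\to\infty$, the smallest team with $H(R)\ge T$ has size of order
$$\frac{\varepsilon\sigma^2}{a^2r}\,\log T,$$
with constants depending only on $K$. Increasing the robots' speed beyond $A_K\varepsilon$ does not change this order.

## V. CONCLUSIONS

We found the decay rate at which noisy concentration readings stop being sufficient to follow a bloom of bounded speed. The critical power is $1/2$. At that power, bounded tracking depends on the size of the team, while recovery survives down to an iterated logarithmic correction with exponent $1/4$. For compact patches of uniform concentration, permanent loss cannot be ruled out by any protocol, but the holding time grows exponentially with the number of robots.

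The constants have not been optimised, and the protocols pool all readings. We have not determined the exact constants in Theorems 1 and 3, the case $\gamma=1/2$ of Theorem 2, or what is achievable by robots only slightly faster than the bloom.

## REFERENCES

[1] J. Fonseca, J. Wei, K. H. Johansson and T. A. Johansen, "Cooperative decentralised circumnavigation with application to algal bloom tracking," arXiv:1903.05993, 2019.

[2] I. Shames, S. Dasgupta, B. Fidan and B. D. O. Anderson, "Circumnavigation using distance measurements under slow drift," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] A. S. Matveev, M. C. Hoy, K. S. Ovchinnikov, A. M. Anisimov and A. V. Savkin, "Proofs of technical results justifying and illustrating an algorithm of navigation for monitoring unsteady environmental boundaries," arXiv:1504.01977, 2015.

[4] Z. Jin and A. L. Bertozzi, "Environmental boundary tracking and estimation using multiple autonomous vehicles," *Proc. IEEE Conf. Decision and Control*, 2007.

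[5] P. Ögren, E. Fiorelli and N. E. Leonard, "Cooperative control of mobile sensor networks: Adaptive gradient climbing in a distributed environment," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[6] M. S. Stanković and D. M. Stipanović, "Extremum seeking under stochastic noise and applications to mobile sensors," *Automatica*, vol. 46, 2010.

[7] O. Besbes, Y. Gur and A. Zeevi, "Non-stationary stochastic optimization," *Operations Research*, vol. 63, 2015.

[8] M. Carbone, L. Piro, R. A. Heinonen, L. Biferale, M. Cencini and A. Celani, "Olfactory pursuit: catching a moving odor source in complex flows," arXiv:2604.13121, 2026.

[9] B. Wang and I. Sitaldin, "Partial-scan-and-move source seeking for mobile robots," arXiv:2609.23786, 2026.

[10] A. J. Viterbi, "Phase-locked loop dynamics in the presence of noise by Fokker–Planck techniques," *Proc. IEEE*, vol. 51, 1963.

[11] U. Feige, P. Raghavan, D. Peleg and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, 1994.

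[12] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[13] J. R. Dorronsoro, "A characterization of potential spaces," *Proc. Amer. Math. Soc.*, vol. 95, 1985.

[14] P. W. Jones, "Rectifiable sets and the traveling salesman problem," *Invent. Math.*, vol. 102, 1990.

[15] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

[16] J. Barral, X. Jin and B. Mandelbrot, "Convergence of complex multiplicative cascades," *Ann. Appl. Probab.*, vol. 20, 2010.

[17] P. J. Fitzsimmons and J. Pitman, "Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process," *Stochastic Process. Appl.*, vol. 79, 1999.
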